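# The Price of Permissiveness: Memory for Muller Games Beyond $n!$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-deterministic winning strategy for a Muller game is permissive if it subsumes every strategy that keeps the opponent's scores at most two. We show that, for large $n$, permissive strategies for games with $n$ vertices need between $1.44^n\,n!$ and $2.44^n\,n!$ memory states in the worst case. For a fixed score bound $k$ we obtain analogous bounds, whose bases are both asymptotic to $k/\ln k$. The lower bound is an instance of one that holds for every Muller condition, on an arena with two auxiliary vertices: each leaf of the Zielonka tree needs memory states of its own. Finally, subsuming all winning strategies with at most $M$ states costs $M\cdot(n!)^{1\pm o(1)}$ states in the worst case, provided $2n\le M\le (n!)^{O(1)}$.

## 1 Introduction

Muller games are the classical setting for studying memory in infinite games. Latest appearance records (LAR) suffice to win a game with $n$ vertices using $n!$ memory states [10], and the memory needed for a given condition can be read off its Zielonka tree [8, 16]. A single winning strategy, however, fixes every choice in advance. If further requirements are to be imposed later, one prefers a non-deterministic strategy that forbids little. In this work, we ask how much memory this costs.

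Bernet, Janin, and Walukiewicz constructed such permissive strategies for parity games [2]. Neider, Rabinovich, and Zimmermann carried the notion over to Muller games [15], using McNaughton's scores [14] and the theorem of Fearnley and Zimmermann that the winner can keep her opponent's scores at most two [9]. They call a winning strategy permissive if it subsumes all strategies achieving this bound. They obtain one from a safety game of size $O(2^n(n!)^2)$, which they estimate by $(n!)^3$. They also mention an alternative definition, which asks to subsume all winning strategies of a given size. We know of no better bound for their notion, and of no lower bound beyond those for winning, which cannot exceed $n!$.

A lower bound does not follow from counting score configurations, or from the residual-based characterization of memory for safety conditions [6]. The reason is that a permissive strategy does not have to enforce the score bound. It may allow any additional winning plays, so it is free to forget the scores and use a different device altogether.

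Our main result is that no device of the size of the LAR memory suffices. For large $n$, there are games with $n$ vertices in which every permissive strategy has at least $1.44^n\,n!$ states, while $2.44^n\,n!$ states are always enough. Thus, the factorial in the construction of [15] can be reduced to its first power, but an exponential factor on top of it is unavoidable as long as permissiveness is retained. If the score bound two is replaced by $k$, the bases in our lower and upper bound are both $(1+o(1))\,k/\ln k$ as $k$ grows.

Behind this are bounds for individual conditions. Let $\ell$ be the number of leaves of the Zielonka tree, and let $h$ be the length of a longest chain of losing sets. Permissive strategies can be implemented with $\ell\cdot 12^h$ states, and they need $\max\{\ell,2^h\}$ states on an arena with two auxiliary vertices. These bounds are polynomially related. For comparison, general memory corresponds to history-deterministic Rabin automata and chromatic memory to deterministic Rabin automata, whereas $\ell$ is the size of a smallest deterministic *parity* automaton for the condition [4, 5]. So permissiveness costs at least as much memory as the reduction to parity games.

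We also treat the alternative definition. For $2n\le M\le(n!)^{O(1)}$, subsuming all winning strategies of size at most $M$ costs $M\cdot (n!)^{1\pm o(1)}$ states in the worst case. For the natural choice $M=n!$ the exponent is two, so the score-based definition is the cheaper one.

Our proofs use safety automata in the spirit of separating automata [3]. The closest earlier bounds for those concern the paths of small graphs under parity conditions [7] and Rabin conditions [13]. The main new ingredient here is an argument that separates the states belonging to different children of a *winning* node of the Zielonka tree. At such nodes, the usual method of merging two cycles yields no contradiction.

## 2 Definitions

For a word $w$, we write $\mathrm{Occ}(w)$ for its set of letters. An arena $\mathcal A=(V,V_0,V_1,E)$ is a finite directed graph in which every vertex has a successor, with the vertices partitioned between Player 0 (she) and Player 1 (he). A play is an infinite path, and a loop is the vertex set of a closed walk of positive length. A Muller game $\mathcal G=(\mathcal A,\mathcal F_0,\mathcal F_1)$ partitions the loops into $\mathcal F_0$ and $\mathcal F_1$. Player $i$ wins a play if the set of vertices it visits infinitely often is in $\mathcal F_i$.

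A multi-strategy $\sigma$ for Player 0 assigns a non-empty set of successors to every play prefix ending in $V_0$. It is deterministic if these sets are singletons. We write $\mathrm{Beh}(v,\sigma)$ for the set of plays from $v$ that are consistent with $\sigma$. If Player 0 wins all of them, $\sigma$ is winning from $v$. The set of vertices from which she has a winning multi-strategy is $W_0(\mathcal G)$.

A finite-state multi-strategy is given by a finite set $Q$ of memory states, functions $\mathrm{Init}\colon V\to Q$ and $\mathrm{Upd}\colon Q\times V\to Q$, and a function $\mathrm{Nxt}$. The latter maps the current vertex and memory state to the set of allowed successors. The size of the multi-strategy is $|Q|$.

For $F\neq\emptyset$, the score $\mathrm{Sc}_F(w)$ is the largest $j$ such that some suffix of $w$ is a concatenation of $j$ words with letter set $F$. For a play $\rho$, let $\mathrm{MaxSc}_{\mathcal F_1}(\rho)$ be the supremum of $\mathrm{Sc}_F(w)$ over all $F\in\mathcal F_1$ and all prefixes $w$ of $\rho$.

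**Lemma 1 ([9]).** *In every Muller game $\mathcal G$, Player 0 has a strategy $\sigma$ with $\mathrm{MaxSc}_{\mathcal F_1}(\rho)\le2$ for all $v\in W_0(\mathcal G)$ and all $\rho\in\mathrm{Beh}(v,\sigma)$.*

**Definition 1.** Let $\sigma'$ be a multi-strategy that is winning from every vertex of $W_0(\mathcal G)$.

1. $\sigma'$ is *$k$-permissive* if $\mathrm{Beh}(v,\sigma)\subseteq\mathrm{Beh}(v,\sigma')$ for all $v$ and $\sigma$ such that every $\rho\in\mathrm{Beh}(v,\sigma)$ satisfies $\mathrm{MaxSc}_{\mathcal F_1}(\rho)\le k$.
2. $\sigma'$ is *$M$-subsuming* if $\mathrm{Beh}(v,\sigma)\subseteq\mathrm{Beh}(v,\sigma')$ for all $v$ and all $\sigma$ of size at most $M$ that are winning from $v$.

The permissive strategies of [15] are the $2$-permissive ones. Throughout, $k\ge2$ and $K=k+1$.

A *condition* over a finite non-empty alphabet $C$ is a family $\mathcal B$ of non-empty subsets of $C$. Its members are *bad*, and all other subsets, including $\emptyset$, are *good*. A Muller game with vertex set $C$ has condition $\mathcal B$ if $\mathcal F_1$ consists of the bad loops.

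The Zielonka tree of $\mathcal B$ has root $C$. The children of a good node are its maximal bad subsets, and the children of a bad node are its maximal good subsets. As $\emptyset$ is good, all leaves are good. We denote the number of leaves by $\ell(\mathcal B)$, and the largest number of bad sets forming a chain under inclusion by $h(\mathcal B)$.

## 3 Monitors for Muller Conditions

In this section, we translate permissiveness into a property of automata and introduce two ways of combining such automata. Fix a condition $\mathcal B$ over $C$.

A *violation* in a word is a factor $x_0x_1\cdots x_k$ in which all $x_i$ have the same bad letter set $F$. We also call it an $F$-violation. A word without violations is *legal*.

**Definition 2.** A *monitor* $\mathfrak A=(Q,q_0,\delta)$ is a deterministic finite automaton with a partial transition function. It accepts $w$ if the state $\delta(w)$ reached from $q_0$ by $w$ is defined. A *cycle* is a closed walk in $\mathfrak A$, possibly empty, and its *label* is the set of letters on it. The monitor is *sound* if all cycles have good labels, and *$k$-complete* if it accepts all legal words. Its size is $|\mathfrak A|=|Q|$.

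**Example 1.** For $b\ge3$ and $t\ge1$, let $\mathcal B_{b,t}$ be the condition over $bt$ letters in which a set is good if and only if $b$ divides its size. Consider $\mathcal B_{3,1}$ over $\{0,1,2\}$ with $k=2$. The word $00100100$ is a longest legal word over two letters. Hence, we obtain a sound and $2$-complete monitor with $27$ states by waiting for $0$, $1$, and $2$ in turn, tolerating eight other letters each time.

Monitors yield multi-strategies by the standard product construction (cf. [2, 15]).

**Lemma 2.** *Let $\mathcal G$ have condition $\mathcal B$ and let $\mathfrak A$ be sound. There is a multi-strategy $\sigma'$ of size $|\mathfrak A|$ with the following property: whenever $\mathfrak A$ accepts all prefixes of plays in $\mathrm{Beh}(v,\sigma)$, then $\sigma'$ is winning from $v$ and $\mathrm{Beh}(v,\sigma)\subseteq\mathrm{Beh}(v,\sigma')$. If $\mathfrak A$ is $k$-complete, then $\sigma'$ is $k$-permissive.*

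*Proof.* Consider the product of the arena with $\mathfrak A$, in which Player 0 loses as soon as a transition is undefined. Let $S\subseteq V\times Q$ be her winning region in this safety game. We use $\mathfrak A$ as memory, with undefined transitions redirected arbitrarily. At $(v,q)\in S$, the multi-strategy $\sigma'$ allows the successors $v'$ with $(v',\delta(q,v'))\in S$. Outside of $S$ it is arbitrary.

Let $v$ and $\sigma$ be as in the statement. Every prefix of a play in $\mathrm{Beh}(v,\sigma)$ leads to a position in $S$, since continuing with $\sigma$ wins the safety game. This gives the inclusion. Moreover, every play in $\mathrm{Beh}(v,\sigma')$ stays in $S$. Its run eventually closes a cycle labeled by the set of vertices visited infinitely often, so this set is good.

Finally, the letter set of a violation in a play is a loop. Hence, all prefixes of a play with $\mathrm{MaxSc}_{\mathcal F_1}(\rho)\le k$ are legal, and the last claim follows from Lemma 1. ∎

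For the converse, we define games $\mathcal G_0(\mathcal B)$ and $\mathcal G_1(\mathcal B)$ with vertex set $C\cup\{\star,\top\}$:

- There are edges $(\star,c)$ and $(c,\star)$ for all $c\in C$, and every vertex has an edge to $\top$.
- In $\mathcal G_i(\mathcal B)$, the vertex $\star$ belongs to Player $i$. All other vertices belong to Player 0.
- $\mathcal F_1=\{F\cup\{\star\}\mid F\in\mathcal B\}$.

Player 0 wins from every vertex by moving to $\top$. For $w=c_1\cdots c_r\in C^*$, let $\hat w=\star c_1\star\cdots\star c_r\star$.

**Lemma 3.** *Let $\sigma'$ be a multi-strategy of size $s$ for $\mathcal G_i(\mathcal B)$ that is winning from $\star$. Some sound monitor of size at most $s$ accepts exactly those $w$ for which $\hat w$ is consistent with $\sigma'$. If $i=0$ and $\sigma'$ is $k$-permissive, this monitor is $k$-complete.*

*Proof.* Start in $\mathrm{Init}(\star)$. Let $\delta(q,c)=\mathrm{Upd}(\mathrm{Upd}(q,c),\star)$ if $\sigma'$ allows the moves from $\star$ to $c$ and back when starting in memory state $q$. Keep only the reachable states. A cycle with a bad label would yield a losing play in $\mathrm{Beh}(\star,\sigma')$, so the monitor is sound.

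If $i=0$ and $w$ is legal, Player 0 has a strategy whose only play from $\star$ is $\hat w\top^\omega$. This play keeps Player 1's scores at most $k$, so a $k$-permissive $\sigma'$ allows it. ∎

A monitor is *over* $N\subseteq C$ if all its transitions carry letters of $N$. Each of the following two operations takes the disjoint union of monitors $\mathfrak A_1,\dots,\mathfrak A_r$, starts in the initial state of $\mathfrak A_1$, and adds transitions. The first is the sequential product of [1], and the second imitates Zielonka's cyclic strategies [16].

- **Sequence over $Y$.** Let all $\mathfrak A_i$ be over $Y$. For $i<r$, every missing transition of $\mathfrak A_i$ on a letter of $Y$ leads to the initial state of $\mathfrak A_{i+1}$.
- **Ring over $X$.** Let $X$ be good with maximal bad subsets $Y_1,\dots,Y_r$, and let $\mathfrak A_i$ be over $Y_i$. Every letter of $X\setminus Y_i$ leads from every state of $\mathfrak A_i$ to the initial state of the cyclically next monitor. For $r=0$, the ring is one state with a self-loop for each letter of $X$.

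**Lemma 4.** *Both operations preserve soundness. Furthermore:*

1. *The sequence accepts $w_1e_1w_2\cdots e_{r-1}w_r\in Y^*$ if all $e_i$ have length at most one and each $\mathfrak A_i$ accepts all suffixes of $w_i$.*
2. *The ring accepts $w\in X^*$ if each $\mathfrak A_i$ accepts all factors of $w$ that are in $Y_i^*$.*

*Proof.* A cycle of the sequence lies within one $\mathfrak A_i$. For $r\ge1$, a cycle of the ring is either a cycle of one $\mathfrak A_i$ or reads a letter outside of each $Y_i$. In the latter case its label is good. For $r=0$, all subsets of $X$ are good.

For the first item, we show by induction that $\mathfrak A_i$ is not entered before $w_1e_1\cdots w_{i-1}e_{i-1}$ has been read. Given this for $i$, the monitor $\mathfrak A_i$ cannot get stuck on a letter of $w_i$. So it is left, at the earliest, by reading the letter after $w_i$. For the same reason, $\mathfrak A_r$ never gets stuck. The second item is immediate. ∎

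**Remark 1.** A legal word $w$ with a bad letter set $F$ can be written as $w_1e_1\cdots e_kw_{K}$ with $|e_i|\le1$ and $\mathrm{Occ}(w_i)\subsetneq F$. To see this, repeatedly cut off the shortest prefix containing all of $F$. This is possible at most $k$ times.

## 4 Bounding Permissive Strategies by Zielonka Trees

In this section, we bound the size of permissive strategies for an arbitrary condition. The lower bound is a weighted count of the leaves of the Zielonka tree. Leaves have weight one. For an inner good node $X$ and a bad node $Y$, let

$$\mathrm{wt}(X)=\sum_{Y'}\mathrm{wt}(Y'),\qquad \mathrm{wt}(Y)=\sum_{Z}kK^{|Y\setminus Z|-1}\,\mathrm{wt}(Z)-\max_Z\mathrm{wt}(Z),$$

where $Y'$ ranges over the children of $X$ and $Z$ over those of $Y$. Since $k\ge2$, we have $\mathrm{wt}(Y)\ge\sum_Z\mathrm{wt}(Z)$. Hence, all weights are positive and $\mathrm{wt}(C)\ge\ell(\mathcal B)$.

**Theorem 1.** *Let $k\ge 2$, let $\mathcal B$ be a condition over $C$, and let $\ell=\ell(\mathcal B)$ and $h=h(\mathcal B)$.*

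1. *Every $k$-permissive strategy for $\mathcal G_0(\mathcal B)$ has size at least $\max\{\mathrm{wt}(C),k^h\}\ge\max\{\ell,k^h\}$.*
2. *Every Muller game with condition $\mathcal B$ has a $k$-permissive strategy of size at most $\ell\cdot(4k+4)^h$.*

The upper bound is at most the fifth power of the lower bound. The two auxiliary vertices hardly affect the parameters: $\mathcal G_0(\mathcal B)$ has the condition $\{F\mid F\cap C\in\mathcal B\}$, which has $\ell$ leaves and chains of at most $h+2$ bad sets.

**Example 2.** The root of the tree of $\mathcal B_{3,1}$ has three children, each with the single child $\emptyset$. For $k=2$ they have weight $2\cdot3-1=5$. So the monitor of Example 1 cannot be replaced by one with fewer than $15$ states.

We prove the theorem in four lemmata. For the first three, fix a sound and $k$-complete monitor.

For $N\subseteq C$, the *rank* $r_N(q)$ is the number of states reachable from $q$ by words in $N^*$. If such a word leads from $q$ to $q'$, then $r_N(q')\le r_N(q)$. In case of equality, some word in $N^*$ leads back from $q'$ to $q$. An *$N$-cluster* is a set of states that lie on a common cycle with label $N$. For a legal word $p$, let $\mathrm{Ext}_N(p)$ be the set of legal words in $pN^*$.

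We can only drive the monitor with legal words, so we must control how a history restricts its continuations. The second of the following notions plays the role of the burdens of [9].

**Definition 3.** Let $X$ be a good node and $Y$ a bad node.

1. A word $p$ is *$X$-safe* if it is legal and, for all $u\in X^*$, every $F$-violation in $pu$ satisfies $F\subseteq X$.
2. A word $p$ is *$Y$-fresh* if, for all $u\in Y^*$ and every violation $x_0\cdots x_k$ in $pu$, the part $x_1\cdots x_k$ lies inside $u$.

Fresh words are legal, and the empty word has both properties. If $p$ is $X$-safe, so is every word in $\mathrm{Ext}_X(p)$.

A letter $z\in N$ is *oldest in $N$* after $w$ if every suffix of $w$ containing $z$ contains all letters of $N$. Every non-empty $N$ has such a letter. Take one that does not occur in $w$ or, if all occur, the one whose last occurrence is earliest.

**Lemma 5.** *Let $X$ be a good node and let $w$ be $X$-safe.*

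1. *If $z$ is oldest in $X$ after $w$, then $wz$ is legal.*
2. *If $Y$ is a child of $X$ with $\mathrm{Sc}_Y(w)=0$, and $z$ is oldest in $Y$ after $w$, then $wz$ is $Y$-fresh.*

*Proof.* Let $N=X$ in the first case and $N=Y$ in the second. Consider an $F$-violation $x_0\cdots x_k$ in $wzu$ with $u\in X^*$. We have $F\subseteq X$ by safety. It suffices to show that $x_1\cdots x_k$ lies inside $u$. The first item then follows by taking $u=\varepsilon$.

Assume the contrary, so that $x_0$ lies inside $w$. As $w$ is legal, the violation extends beyond $w$, and thus $z\in F$. Its part inside $w$ is a suffix of $w$ with letter set $F$. Since $z$ is oldest, we obtain $N\subseteq F\subseteq X$. In the first case, $F=X$ is good, a contradiction. In the second case, $F=Y$ by maximality of $Y$, which contradicts $\mathrm{Sc}_Y(w)=0$. ∎

The next lemma is the core of the lower bound. At a bad node, we merge cycles, as in [4, 5]. At a good node, we assign to each child $Y$ the states whose $Y$-rank is too small to be reached while the score of $Y$ is zero. Two children never have positive score at the same time, so they cannot share such a state.

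**Lemma 6.**

1. *If $X$ is a good node and $p$ is $X$-safe, then $\delta(\mathrm{Ext}_X(p))$ contains an $X$-cluster of $\mathrm{wt}(X)$ states.*
2. *If $Y$ is a bad node and $p$ is $Y$-fresh, then $\delta(\mathrm{Ext}_Y(p))$ contains at least $\mathrm{wt}(Y)$ states $q$ with $r_Y(q)<r_Y(\delta(p))$.*

*Proof.* We prove both items by induction over the tree.

*Good nodes.* Pick $p'\in\mathrm{Ext}_X(p)$ minimizing $r_X(\delta(p'))$, and let $H=\mathrm{Ext}_X(p')$. By minimality, every state of $\delta(H)$ can return to $\delta(p')$ by a word in $X^*$. Appending an oldest letter of $X$ a total of $|X|$ times yields, by Lemma 5.1, a word $p'u\in H$ with $\mathrm{Occ}(u)=X$. Hence, $\delta(H)$ is an $X$-cluster, and so is each of its subsets. It remains to show $|\delta(H)|\ge\mathrm{wt}(X)$, which is trivial if $X$ is a leaf.

For a child $Y$ of $X$, define

$$\mu_Y=\min\{r_Y(\delta(w))\mid w\in H,\ \mathrm{Sc}_Y(w)=0\},\qquad Q_Y=\{q\in\delta(H)\mid r_Y(q)<\mu_Y\}.$$

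The minimum exists, since some word of $H$ ends with a letter of $X\setminus Y$.

The sets $Q_Y$ are pairwise disjoint. Indeed, if $w\in H$ and $\delta(w)\in Q_Y\cap Q_{Y'}$, then both $\mathrm{Sc}_Y(w)$ and $\mathrm{Sc}_{Y'}(w)$ are positive. So $Y$ and $Y'$ are letter sets of suffixes of $w$ and are comparable. This forces $Y=Y'$.

Now let $w$ attain $\mu_Y$, and let $z$ be oldest in $Y$ after $w$. By Lemma 5.2, $wz$ is $Y$-fresh. We also have $r_Y(\delta(wz))\le\mu_Y$ and $\mathrm{Ext}_Y(wz)\subseteq H$. The induction hypothesis gives $|Q_Y|\ge\mathrm{wt}(Y)$, and summing over $Y$ proves the first item.

*Bad nodes.* Fix a child $Z$ of $Y$. Write $Y\setminus Z=\{y_1,\dots,y_g\}$ such that, if any of these letters occurs in $p$, the last one to occur is $y_g$. Using the extremal words of [9], define

$$R_0=\varepsilon,\qquad R_i=(R_{i-1}y_i)^kR_{i-1}\quad(0<i<g),\qquad R=(R_{g-1}y_g)^{k-1}R_{g-1}.$$

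Then $R=a_1\cdots a_{t-1}$ with $t=kK^{g-1}$. Call $u\in Y^*$ *guided* if deleting the letters of $Z$ from it leaves a prefix of $R$.

We claim that, for guided $u$, every $F$-violation in $pu$ satisfies $F\subseteq Z$. By freshness, every letter of $F$ occurs at least $k$ times in $u$. Thus $F\subseteq Y$ and $y_g\notin F$. Suppose $y_i\in F$, with $i<g$ maximal. The part of the violation inside $p$ is a suffix of $p$ without $y_g$, so it contains no $y_i$ either. Hence, some factor of $R$ contains $y_i$ at least $k+1$ times and no $y_j$ with $j>i$. But such a factor lies within a copy of $R_i$, which contains $y_i$ only $k$ times. This proves the claim.

Next, we construct legal words $p_1,\dots,p_t$, starting with $p_1=p$. Each $p_j$ has the form $pu$, where deleting the letters of $Z$ from $u\in Y^*$ leaves $a_1\cdots a_{j-1}$. By the claim, $p_j$ is $Z$-safe. The induction hypothesis yields a $Z$-cluster

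$$T_{Z,j}\subseteq\delta(\mathrm{Ext}_Z(p_j))\subseteq\delta(\mathrm{Ext}_Y(p))$$

of $\mathrm{wt}(Z)$ states. If $j<t$, pick $w_j\in\mathrm{Ext}_Z(p_j)$ with $\delta(w_j)\in T_{Z,j}$, and let $p_{j+1}=w_ja_j$. This word is legal, since a violation would have to contain its last letter $a_j\notin Z$, contrary to the claim.

The rank $r_Y$ is constant on each cluster, and on $T_{Z,1}$ it is at most $r_Y(\delta(p))$. A word in $Y^*$ containing $a_j$ leads from $T_{Z,j}$ to $T_{Z,j+1}$. If these two clusters had equal rank, there would be a cycle whose label $F$ satisfies $Z\cup\{a_j\}\subseteq F\subseteq Y$. This label is bad by maximality of $Z$. Therefore, the rank strictly decreases along $T_{Z,1},\dots,T_{Z,t}$.

Finally, carry out this construction for every child of $Y$. For children $Z\ne Z'$, a $Z$-cluster and a $Z'$-cluster cannot be mutually reachable by words in $Y^*$. Otherwise, some cycle would have a label between $Z\cup Z'$ and $Y$, which is again bad. So all the clusters are pairwise disjoint. Moreover, at most one of them has rank $r_Y(\delta(p))$, because every such cluster is mutually reachable with $\delta(p)$. The remaining clusters contain at least $\mathrm{wt}(Y)$ states. ∎

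**Lemma 7.** *The monitor has at least $k^h$ states.*

*Proof.* Let $F_1\subsetneq\dots\subsetneq F_h$ be bad, let $F_0=\emptyset$, and let $u_i$ list each letter of $F_i\setminus F_{i-1}$ once. Define $w_0=\varepsilon$ and $w_i=(w_{i-1}u_i)^kw_{i-1}$. The letters of $u_i$ occur only $k$ times in $w_i$, so a violation in $w_i$ would lie in a copy of $w_{i-1}$. Hence, $w_h$ is legal.

For $c\in\{1,\dots,k\}^h$, consider the prefix $(w_{h-1}u_h)^{c_h}\cdots(w_0u_1)^{c_1}$ of $w_h$. Take two such prefixes, and let $i$ be the largest index at which their vectors differ. The word leading from the shorter to the longer one is a factor of $w_i$ that contains $u_i,u_{i-1},\dots,u_1$. Its letter set is the bad set $F_i$, so the two prefixes reach different states. ∎

Lemma 3, Lemma 6 applied to the root with $p=\varepsilon$, and Lemma 7 prove Theorem 1.1. The second statement follows from Lemma 2 and the next lemma.

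**Lemma 8.** *There is a sound and $k$-complete monitor of size at most $\ell\cdot(4K)^h$.*

*Proof.* Let the height of a word be the largest number of bad subsets of its letter set that form a chain. For every node $N$ and $s\ge0$, we build a sound monitor $\mathfrak A(N,s)$ over $N$ that accepts all legal words in $N^*$ of height at most $s$. Note that this set of words is closed under factors.

For good $X$, take the ring of the monitors $\mathfrak A(Y,s)$ for the children $Y$ of $X$. It is correct by Lemma 4.2.

For bad $Y$, take the sequence of $K$ copies of $\mathfrak A(Y,s-1)$, omitted if $s=0$, followed by $\mathfrak A(Z,s)$ for all children $Z$. Let $w\in Y^*$ be legal and of height at most $s$. If $\mathrm{Occ}(w)$ is good, then $w\in Z^*$ for some child $Z$. Otherwise $s\ge1$, and the pieces $w_i$ of Remark 1 have height at most $s-1$. In both cases, Lemma 4.1 applies, with empty pieces for the unused monitors.

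Let $\ell_N$ be the number of leaves of the subtree rooted at $N$, and let $d_N$ be the largest number of bad nodes on one of its branches. Induction with Pascal's rule gives

$$|\mathfrak A(N,s)|\le\ell_N\,K^s\binom{s+d_N}{s}.\tag{1}$$

Since $d_C\le h$, the monitor $\mathfrak A(C,h)$ is as required. ∎

## 5 Permissive Strategies in the Worst Case

Let $\mathrm{Perm}_k(n)$ be the least number such that every Muller game with $n$ vertices has a $k$-permissive strategy of at most that size. Define

$$b=\lceil\ln K\rceil+1\ge3,\qquad \alpha_k=\left(\frac{kK^{b-2}}{(b-1)!}\right)^{1/b},$$

and let $\lambda_k>1$ be the solution of $\lambda\ln(1+\lambda)=K$.

**Theorem 2.** *For all $k\ge2$ and $n\ge b+2$,*

$$\frac{n!\;\alpha_k^{\,n}}{2(\alpha_kn)^{b+1}}\;\le\;\mathrm{Perm}_k(n)\;\le\;n!\;\lambda_k^{\,n+1}.$$

*In particular, $1.44^n\,n!\le\mathrm{Perm}_2(n)\le2.44^n\,n!$ for all sufficiently large $n$. Moreover, $\alpha_k$ and $\lambda_k$ are both $(1+o(1))\,k/\ln k$ as $k\to\infty$.*

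For the lower bound, we use the conditions of Example 1. Increasing $b$ removes leaves from the tree, but makes each leaf heavier. Our choice of $b$ balances these two effects.

**Lemma 9.** *For $m=bt$, the root of the Zielonka tree of $\mathcal B_{b,t}$ has weight at least $\frac12\,m!\,\alpha_k^m$.*

*Proof.* Let $\omega_i$ be the weight of a good node of size $bi$, and let $\tau=kK^{b-2}\ge6$. For $i\ge1$, such a node has $bi$ children. Each of them has $\binom{bi-1}{b-1}\ge i^{b-1}\ge i^2$ children, obtained by removing $b-1$ letters. Therefore,

$$\omega_i=bi\left(\binom{bi-1}{b-1}\tau-1\right)\omega_{i-1}\ge\frac{(bi)!}{(bi-b)!}\;\alpha_k^b\left(1-\frac1{6i^2}\right)\omega_{i-1}.$$

The claim follows from $\omega_0=1$ and $\prod_{i\ge1}\bigl(1-\frac1{6i^2}\bigr)\ge1-\frac{\pi^2}{36}>\frac12$. ∎

For the upper bound, Lemma 8 is too coarse. We give a second construction and estimate its size with Lubell's inequality [12]: every antichain $\mathcal N$ of subsets of an $s$-element set satisfies $\sum_{N\in\mathcal N}|N|!\,(s-|N|)!\le s!$.

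**Lemma 10.** *Every condition over $n$ letters has a sound and $k$-complete monitor of size at most $n!\,\lambda_k^{n+1}$.*

*Proof.* Write $\lambda=\lambda_k$, so that $e^{K/\lambda}-1=\lambda$. For every $N\subseteq C$, we build a sound monitor $\mathfrak C(N)$ over $N$ that accepts all legal words in $N^*$. By induction on $s=|N|$, we ensure that its size is at most $s!\,\lambda^s$ if $N$ is good, and at most $s!\,\lambda^{s+1}$ if $N$ is bad.

If $N$ is good, take the ring of the monitors $\mathfrak C(Y)$ for the maximal bad subsets $Y$ of $N$. Its size is either one or at most

$$\sum_Y|Y|!\,\lambda^{|Y|+1}\le\lambda^s\sum_Y|Y|!\le s!\,\lambda^s.$$

If $N$ is bad, let $\mathfrak U_0=\mathfrak C(\emptyset)$. For $1\le j\le s$, let $\mathfrak U_j$ be the sequence over $N$ of $K$ copies of $\mathfrak U_{j-1}$, followed by $\mathfrak C(Z)$ for all good $Z\subseteq N$ of size $j$.

Then $\mathfrak U_j$ accepts every legal $w\in N^*$ with at most $j$ distinct letters, by Lemma 4.1 and induction on $j$. If $w$ has fewer than $j$ distinct letters, use one copy of $\mathfrak U_{j-1}$. If $\mathrm{Occ}(w)$ is a good set of size $j$, use $\mathfrak C(\mathrm{Occ}(w))$. Otherwise, use Remark 1.

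We set $\mathfrak C(N)=\mathfrak U_s$. Its size is

$$\sum_{Z\subsetneq N\text{ good}}K^{s-|Z|}\,|\mathfrak C(Z)|\le\sum_{j=1}^s\binom sjK^j(s-j)!\,\lambda^{s-j}\le s!\,\lambda^s\bigl(e^{K/\lambda}-1\bigr)=s!\,\lambda^{s+1}.\qquad∎$$

*Proof of Theorem 2.* The upper bound follows from Lemmata 2 and 10.

For the lower bound, let $t=\lfloor(n-2)/b\rfloor$ and $m=bt\ge n-b-1$. Pad $\mathcal G_0(\mathcal B_{b,t})$ to $n$ vertices with isolated self-loops. By Theorem 1.1 and Lemma 9, every $k$-permissive strategy for this game has at least $\frac12m!\,\alpha_k^m$ states. As $b-1\le k$, we have $\alpha_k\ge1$, and the stated bound follows.

For $k=2$, we have $b=3$ and $\alpha_2=3^{1/3}>1.44$. Also, $\lambda_2<2.44$, since $2.44\ln3.44>3$.

Finally, $\lambda_k\sim k/\ln k$ follows from the defining equation. For $\alpha_k$, write

$$\alpha_k=\frac{K}{(K^2/k)^{1/b}\,((b-1)!)^{1/b}}.$$

The first factor of the denominator tends to $e$, and the second is asymptotic to $b/e$ by Stirling's formula. Hence $\alpha_k\sim k/\ln k$. ∎

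The winning region of the safety game of [15] is the memory of a permissive strategy [15, Theorem 2]. So our lower bound applies to it, and to every replacement with the same property.

**Corollary 1.** *For all sufficiently large $n$, there is a Muller game with $n$ vertices whose safety game from [15] has at least $1.44^n\,n!$ vertices. In this Muller game, no permissive strategy can be implemented by latest appearance records, with or without a hit position.*

## 6 Subsuming Strategies of Bounded Size

We now turn to the second notion of Definition 1. Let $\mathrm{Sub}_M(n)$ be the least number such that every Muller game with $n$ vertices has an $M$-subsuming strategy of at most that size.

**Theorem 3.** *Fix $c\ge1$. As $n\to\infty$, uniformly for $2n\le M\le(n!)^c$,*

$$M\cdot(n!)^{1-o(1)}\le\mathrm{Sub}_M(n)\le M\cdot(n!)^{1+o(1)}.$$

*The lower bound holds even if only deterministic strategies have to be subsumed.*

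For the lower bound, we exhibit many small strategies that each need their own part of the memory. We locate these parts by nesting strongly connected components, as is done for parity conditions in [7]. In this section, $b\ge3$ is arbitrary.

**Lemma 11.** *Let $m=bt$ and $M>m$. Let $\sigma'$ be winning from $\star$ in $\mathcal G_1(\mathcal B_{b,t})$, and let it subsume, from $\star$, every deterministic winning strategy of size at most $M$. Then $\sigma'$ has size at least $(M-m)\cdot\frac{m!}{(b!)^t\,t!}$.*

*Proof.* Let $\mathfrak A$ be the monitor obtained from $\sigma'$ by Lemma 3. Order the letters linearly, and let $L=M-m-1$.

Consider a partition of $C$ into blocks $P_1,\dots,P_t$ of size $b$, numbered by increasing largest letter. Let $X_i=P_1\cup\dots\cup P_i$. Let $v_i$ list the letters of $P_i$, except that $v_1$ is additionally preceded by $a^L$ for some $a\in P_1$.

The words $v_i$ begin with distinct letters. So we can form a monitor consisting of one cycle for each $v_i$, all through the initial state. It has at most $m+L$ states. It is sound, as the label of every cycle is a union of blocks. With one more state, Player 0 can run this monitor on Player 1's letters, return to $\star$ as long as it accepts, and move to $\top$ otherwise. This strategy is deterministic, is winning, and has size at most $M$. Hence, $\mathfrak A$ accepts all of $\{v_1,\dots,v_t\}^*$.

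On the states of $\mathfrak A$ reached by these words, let $\Gamma_i$ be the graph with edges from $q$ to $\delta(q,v_j)$ for all $j\le i$. Choose $S_t\supseteq\dots\supseteq S_1$ such that $S_i$ is a bottom strongly connected component of $\Gamma_i$, and pick $q\in S_1$. For each $i$, the path from $q$ reading $v_1\cdots v_i$ can be completed to a cycle with label $X_i$. Thus,

$$T=\{\delta(q,a^j)\mid0\le j\le L\}$$

is an $X_i$-cluster for every $i\ge1$. It has $L+1=M-m$ elements, since $\{a\}$ is bad.

Take a second partition, with sets $X_i'$ and $T'$. Let $i$ be maximal with $X_i\ne X_i'$, so that $1\le i<t$. Both $X_i$ and $X_i'$ are subsets of $X_{i+1}=X'_{i+1}$ that miss its largest letter. Hence $bi<|X_i\cup X_i'|<b(i+1)$, and this union is bad. A common state of $T$ and $T'$ would lie on a cycle with this label, so $T\cap T'=\emptyset$. There are $m!/((b!)^t\,t!)$ partitions, which proves the claim. ∎

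For the upper bound, we replace the splitting of Remark 1 by the halving argument behind universal trees [11], which has been used for Rabin conditions in [13].

**Lemma 12.** *Let $s=\lfloor\log_2(nM)\rfloor+1$. Then $\mathrm{Sub}_M(n)\le n!\cdot\bigl(2nM\binom{s+n}{n}+\lambda_2^{n+1}\bigr)$.*

*Proof.* Fix a game with $n$ vertices and let $\mathcal B=\mathcal F_1$. Call a graph whose vertices are labeled by letters good if every closed walk of positive length has a good letter set. Let $L_j$ consist of the empty word and the label sequences of all walks in good graphs that visit fewer than $2^j$ distinct vertices. This language is closed under factors.

Suppose $\sigma$ has size at most $M$ and is winning from $v$. The pairs of a vertex and a memory state that are reachable from $v$ under $\sigma$ form a good graph with at most $nM<2^s$ vertices. So $L_s$ contains all prefixes of plays in $\mathrm{Beh}(v,\sigma)$.

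For every node $N$, we build a sound monitor $\mathfrak D(N,j)$ over $N$ that accepts all words in $L_j\cap N^*$. At good nodes, we take the ring, as in Lemma 8. At a bad node $Y$ with children $Z_1,\dots,Z_r$, we take the sequence

$$\mathfrak D(Y,j-1),\ \mathfrak D(Z_1,j),\ \dots,\ \mathfrak D(Z_r,j),\ \mathfrak D(Y,j-1),$$

omitting the two outer monitors if $j=0$.

To verify this, let $w\in L_j\cap Y^*$ be non-empty, so that $j\ge1$. Consider the subgraph formed by the vertices and edges of a witnessing walk. The walk passes through the strongly connected components of this subgraph one after another. Pick the component in which the number of visited vertices reaches $2^{j-1}$, or the last component if this never happens. This splits $w$ as $w_1w'w_2$ with $w_1,w_2\in L_{j-1}$. Either $w'$ is a single letter, or it has a good letter set and so belongs to some $L_j\cap Z_i^*$. In both cases, Lemma 4.1 applies.

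The sizes satisfy (1) with $2$ in place of $K$. We have $d_C\le n$, and Lubell's inequality gives $\ell_C\le n!$ by induction. Hence,

$$|\mathfrak D(C,s)|\le n!\cdot2nM\binom{s+n}n.$$

Now form the sequence of $\mathfrak D(C,s)$ and the $2$-complete monitor of Lemma 10, and apply Lemma 2. The first part guarantees the required inclusions. By Lemma 1, the second part guarantees that the resulting multi-strategy is winning from all of $W_0(\mathcal G)$. ∎

*Proof of Theorem 3.* Apply Lemma 11 with $b=\lceil\log_2n\rceil$ and $t=\lfloor(n-2)/b\rfloor$, padding the game as before. We have $M-m\ge M/2$ and $m!=(n!)^{1-o(1)}$, while $(b!)^t\,t!\le b^n2^n=(n!)^{o(1)}$. This proves the lower bound.

In Lemma 12, we have $s=O(n\log n)$. Therefore $\binom{s+n}n\le(e(1+s/n))^n=(n!)^{o(1)}$, which proves the upper bound. ∎

## 7 Conclusion

We have shown that permissive strategies for Muller games need $n!\cdot2^{\Theta(n)}$ memory states in the worst case. For individual conditions, we gave polynomially related lower and upper bounds in terms of the Zielonka tree and the longest chain of losing sets. Subsuming all winning strategies of size $n!$ is more expensive, at $(n!)^{2\pm o(1)}$ states.

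Our bounds determine the base of the exponential factor only asymptotically in the score bound. For the bound two, the growth rate of $\mathrm{Perm}_2(n)/n!$ lies between $3^{1/3}$ and $2.44$, and its exact value is open.

Our lower bounds also use arenas in which the letters can appear in any order. It remains open to characterize the size of a smallest permissive strategy for a given arena, and to find an analogue of Theorem 1 for $M$-subsuming strategies.
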